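# A One-Step Convergence Proof for Decentralized Model Propagation over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model propagation algorithm of Vanhaesebrouck, Bellet and Tommasi, in which agents smooth their personalized models over a network through random pairwise exchanges, using outdated copies of their neighbors' models. Its convergence was first derived from a spectral analysis, and later from an analysis of sample paths based on stopping times. We give a simpler proof, by a single induction on time: a bound on the expected squared error of each stored vector shrinks by a fixed factor at every step. This proves the original theorem in full generality, and also gives an explicit linear rate in mean square and almost sure convergence. The same induction applies to strongly convex local losses.

## 1 Introduction

When data is spread over many personal devices, each user may have too few examples to train a good model, while a single shared model may suit nobody. Vanhaesebrouck et al. (2017) proposed *model propagation* for this situation. Each agent trains a model alone, and then adjusts it by gossiping with similar agents. Only two agents talk at a time, so most of the information used in an update is outdated. The main theorem of their paper states that, from any initial state, the expected value of every model and every stored copy nevertheless converges to the corresponding optimal model.

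In this paper, we look for the most direct proof of this theorem. The simplest earlier proof we know is that of Almeida and Xavier (2018), who follow the *largest error* in the network along a run. One exchange usually leaves this quantity unchanged, so they must cut the run into random periods during which every edge is used.

Our contribution is a proof that looks at one time step only. It rests on two observations. First, the *largest expected error* can be made to decrease at every step, because every variable has a positive probability of being overwritten. Second, although copying a model does not reduce its error, recomputing a model gains a factor $\beta^2<1$ in squared error. If we require of the models a bound $\beta$ times that of the copies, each of the two operations gains a factor $\beta$. The resulting induction uses only the convexity of the squared norm and the law of total expectation.

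Section 2 gives the setting and reviews earlier proofs. Section 3 recalls the algorithm and states the theorem, Section 4 extends it to other losses, and Section 5 concludes. The complete proof of the theorem is in Appendix A.

## 2 Preliminaries

### 2.1 Notations and Problem Setting

There are $n\ge 2$ agents, which form the vertices of a connected undirected graph $G=(V,E)$. The weights $W_{ij}=W_{ji}$ are positive for $\{i,j\}\in E$ and zero otherwise, with $W_{ii}=0$. We write $\mathcal N_i$ for the set of neighbors of $i$, and set
$$D_{ii}=\sum_{k\in\mathcal N_i}W_{ik},\qquad P_{ik}=\frac{W_{ik}}{D_{ii}},\qquad\text{so that}\quad\sum_{k\in\mathcal N_i}P_{ik}=1.$$
Agent $i$ has a *solitary model* $\theta_i^{sol}\in\mathbb R^p$, learned from its own data, and a *confidence* $c_i\in(0,1]$. The norm $\|\cdot\|$ is Euclidean.

### 2.2 Related Work

Vanhaesebrouck et al. (2017) write their algorithm as a random affine recursion with $n^2\times n^2$ matrices. They bound the spectrum of the mean matrix, exclude the eigenvalues $-1$ and $+1$ by separate arguments, sum a matrix geometric series, and identify the limit with a closed form of the optimum.

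The closest work is that of Almeida and Xavier (2018). They prove almost sure convergence for DJAM, an extension of the algorithm to smooth strongly convex losses. They first eliminate the agents' own models to obtain a recursion on the copies, and establish a local contraction inequality. They then show that the largest error never increases, introduce the successive stopping times by which all edges have been used, note that these are almost surely finite, and prove a contraction from one stopping time to the next. Dominated convergence finally gives the statement about expectations. We keep their local inequality, in squared form, and replace all the other steps by one induction. Neither of these two papers states a rate per time step for this algorithm.

Our ingredients have classical sources. Contraction in a weighted maximum norm is the standard tool for asynchronous iterations (Chazan and Miranker, 1969; Bertsekas and Tsitsiklis, 1989), where it is applied along each run. We apply it to the vector of expected squared errors. Averaging over a single random step is also standard when there are no outdated copies. Frommer and Szyld (2022) obtain in this way a rate of the same form as ours for randomized Gauss–Seidel, and Frasca et al. (2013) bound the row sums of the mean dynamics of a gossip model of opinions. Lastly, Bellet et al. (2018) prove a linear rate for learning personalized models with a different algorithm, in which each update is broadcast to all neighbors. No result from these works is assumed below.

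## 3 Model Propagation

We recall the objective and the algorithm of Vanhaesebrouck et al. (2017), and then state the convergence theorem.

### 3.1 Problem Formulation

Fix $\alpha\in(0,1)$, and let $\bar\alpha=1-\alpha$ and $\mu=\bar\alpha/\alpha$. The agents seek models $\Theta=[\theta_1;\dots;\theta_n]\in\mathbb R^{n\times p}$ minimizing
$$\mathcal Q_{MP}(\Theta)=\frac12\Big(\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\mu\sum_{i=1}^n D_{ii}c_i\|\theta_i-\theta_i^{sol}\|^2\Big).$$
This function is strongly convex, so it has a unique minimizer $\Theta^\star$. Its gradient with respect to $\theta_i$ is $D_{ii}\big(\theta_i-\sum_kP_{ik}\theta_k+\mu c_i(\theta_i-\theta_i^{sol})\big)$. Setting it to zero gives, for every agent $i$,
$$\Theta_i^\star=\frac{1}{\alpha+\bar\alpha c_i}\Big(\alpha\sum_{k\in\mathcal N_i}P_{ik}\Theta_k^\star+\bar\alpha c_i\theta_i^{sol}\Big).\tag{1}$$

### 3.2 Asynchronous Gossip Algorithm

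At time $t$, agent $i$ stores its own *model* $\widetilde\Theta_i^i(t)\in\mathbb R^p$ and, for each $j\in\mathcal N_i$, a *copy* $\widetilde\Theta_i^j(t)\in\mathbb R^p$ of the model of $j$. We refer to models and copies together as *variables*.

At each step, independently of the past, a uniformly random agent $i$ wakes up and picks a neighbor, choosing each $j\in\mathcal N_i$ with probability $\pi_i^j>0$. We then call the edge $\{i,j\}$ *active*. Four variables are overwritten, and the others keep their values:

- *Communication step.* The two agents exchange their models:
$$\widetilde\Theta_i^j(t+1)=\widetilde\Theta_j^j(t),\qquad\widetilde\Theta_j^i(t+1)=\widetilde\Theta_i^i(t).\tag{2}$$
- *Update step.* Each $l\in\{i,j\}$ recomputes its model from its copies:
$$\widetilde\Theta_l^l(t+1)=\frac{1}{\alpha+\bar\alpha c_l}\Big(\alpha\sum_{k\in\mathcal N_l}P_{lk}\widetilde\Theta_l^k(t+1)+\bar\alpha c_l\theta_l^{sol}\Big).\tag{3}$$

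The rate depends on the contraction factor $\beta$ of the update step and on the smallest probability $q$ that a given edge is active:
$$\beta=\max_i\frac{\alpha}{\alpha+\bar\alpha c_i}\in(0,1),\qquad q=\min_{\{i,j\}\in E}\frac{\pi_i^j+\pi_j^i}{n}\in(0,1].$$
Let $r=1-q(1-\beta)\in(0,1)$, and denote the squared errors by
$$\delta_i^j(t)=\big\|\widetilde\Theta_i^j(t)-\Theta_j^\star\big\|^2,\qquad j\in\mathcal N_i\cup\{i\}.$$

**Theorem 1 (Convergence).** *Start the algorithm from arbitrary models and copies, and let $K=\beta^{-1}\max_{i,j}\delta_i^j(0)$. For every agent $i$, every $j\in\mathcal N_i\cup\{i\}$ and every $t\ge0$,*
$$\mathbb E\big[\delta_i^j(t)\big]\le Kr^t.$$
*In particular, $\lim_{t\to\infty}\mathbb E\big[\widetilde\Theta_i^j(t)\big]=\Theta_j^\star$, and $\widetilde\Theta_i^j(t)\to\Theta_j^\star$ almost surely.*

*Sketch of proof.* We maintain the bound $Kr^t$ for copies and the bound $\beta Kr^t$ for models. Overwriting a variable multiplies its bound by $\beta$, and this happens with probability at least $q$ at each step. The full proof is in Appendix A. ∎

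The limit of the expectations is Theorem 1 of Vanhaesebrouck et al. (2017), under the same assumptions. Our proof uses only that each edge is active with probability at least $q$, independently of the past. It therefore also covers agents that wake up at different rates, with $q$ adjusted accordingly.

## 4 Collaborative Learning

The proof does not depend on the updates being linear, so it also recovers the more general theorem of Almeida and Xavier (2018). Let $f_i:\mathbb R^p\to\mathbb R$ be $\sigma_i$-strongly convex, with $\sigma_i>0$, and let $\Theta^\star$ now denote the minimizer of
$$\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\sum_{i=1}^nf_i(\theta_i).$$
Up to scaling, this is the collaborative learning objective of Vanhaesebrouck et al. (2017) with strongly convex losses. The DJAM algorithm keeps the communication step (2) and replaces (3) by
$$\widetilde\Theta_l^l(t+1)=\operatorname*{arg\,min}_{\theta\in\mathbb R^p}\ \frac12\sum_{k\in\mathcal N_l}W_{lk}\big\|\theta-\widetilde\Theta_l^k(t+1)\big\|^2+f_l(\theta).\tag{4}$$
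The following result, proved in Appendix B, requires no smoothness of the $f_i$.

**Proposition 1 (Strongly convex losses).** *Theorem 1 holds for the algorithm given by (2) and (4), with $\beta=\max_iD_{ii}/(D_{ii}+\sigma_i)$.*

## 5 Conclusion

We proved the convergence of asynchronous model propagation by an induction over single time steps, which also provides a linear rate. The rate depends only on the least confident agent and the least used edge, and we do not claim that it is sharp. Bounds that vary from one variable to another could give better rates on networks where a few agents have almost no data.

## Appendix A: Proof of Theorem 1

Subtract (1) from (3) and use the convexity of $\|\cdot\|^2$. Whenever agent $i$ belongs to the edge active at step $t$, we get
$$\delta_i^i(t+1)\le\beta^2\sum_{k\in\mathcal N_i}P_{ik}\,\delta_i^k(t+1).\tag{5}$$

Let $K_t=Kr^t$. We show by induction on $t$ that, for all $i$ and all $j\in\mathcal N_i$,
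$$\mathbb E\big[\delta_i^j(t)\big]\le K_t\qquad\text{and}\qquad\mathbb E\big[\delta_i^i(t)\big]\le\beta K_t.\tag{6}$$
This holds at $t=0$ by the choice of $K$. Assume it at time $t$, and let $\mathbb E_e$ denote expectation given that the edge $e=\{i,j\}$ is active at step $t$. This event is independent of the variables at time $t$, so (6) also holds with $\mathbb E_e$ in place of $\mathbb E$. By (2),
$$\mathbb E_e\big[\delta_i^j(t+1)\big]=\mathbb E_e\big[\delta_j^j(t)\big]\le\beta\cdot K_t.$$
The other copies of agent $i$ do not change, so $\mathbb E_e[\delta_i^k(t+1)]\le K_t$ for all $k\in\mathcal N_i$. Then (5) gives
$$\mathbb E_e\big[\delta_i^i(t+1)\big]\le\beta\cdot\beta K_t.$$
The same holds with $i$ and $j$ exchanged.

Thus, given the active edge, the bound in (6) is multiplied by $\beta$ for the four overwritten variables and remains valid for the others. Every variable is overwritten by at least one edge, hence with some probability $s\ge q$. Averaging over the active edge therefore multiplies its bound by $s\beta+(1-s)\le r$. This proves (6) at time $t+1$.

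Finally, $\|\mathbb E[\widetilde\Theta_i^j(t)]-\Theta_j^\star\|^2\le\mathbb E[\delta_i^j(t)]\le Kr^t\to0$ for all $j\in\mathcal N_i\cup\{i\}$, again by convexity. Moreover, $\sum_t\delta_i^j(t)$ has finite expectation, so its terms tend to $0$ almost surely. ∎

## Appendix B: Proof of Proposition 1

Appendix A uses the update step only through (5), so it suffices to check that inequality. The computation is that of Almeida and Xavier (2018, Lemma 1), written without gradients.

Let agent $i$ belong to the edge active at step $t$. The function $g(\theta)=f_i(\theta)+\frac12D_{ii}\|\theta\|^2$ is $m$-strongly convex with $m=D_{ii}+\sigma_i$. Set
$$a=\sum_{k\in\mathcal N_i}W_{ik}\widetilde\Theta_i^k(t+1),\qquad b=\sum_{k\in\mathcal N_i}W_{ik}\Theta_k^\star.$$
By (4), the vector $x=\widetilde\Theta_i^i(t+1)$ minimizes $g-\langle a,\cdot\rangle$. By optimality of $\Theta^\star$ in its $i$-th block, the vector $y=\Theta_i^\star$ minimizes $g-\langle b,\cdot\rangle$. Strong convexity gives
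$$g(y)-\langle a,y\rangle\ge g(x)-\langle a,x\rangle+\tfrac m2\|x-y\|^2,$$
$$g(x)-\langle b,x\rangle\ge g(y)-\langle b,y\rangle+\tfrac m2\|x-y\|^2.$$
Adding these yields $m\|x-y\|^2\le\langle a-b,x-y\rangle$. By the Cauchy–Schwarz inequality,
$$\|x-y\|\le\frac{\|a-b\|}{m}\le\beta\,\Big\|\sum_{k\in\mathcal N_i}P_{ik}\big(\widetilde\Theta_i^k(t+1)-\Theta_k^\star\big)\Big\|.$$
Squaring and using the convexity of $\|\cdot\|^2$ gives (5). ∎
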